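# Hidden Convexity on Hadamard Manifolds Is Undecidable for Quadratic Forms on the Orthant and for Unconstrained Quartics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether one can recognize the minimization problems that become convex or quasiconvex under some Hadamard metric. We prove that no algorithm does so for integer quadratic forms on the positive orthant, or for rational sums of squares of quadratic polynomials on $\mathbb R^n$, when the number of variables is part of the input. The same holds for rational polynomials of unrestricted degree on $\mathbb R^{14}$. Each of these instances is either convex after a smooth change of variables, or quasiconvex for no complete Riemannian metric. For quadratic forms that admit a convexifying Hadamard metric, the sensitivity of the geodesics of the best such metric has no computable bound. We also characterize the transformable problems once slack variables are added: they are those whose nonempty strict sublevel sets are contractible.

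**Keywords:** Hidden convexity, quasiconvex functions, Hadamard manifolds, quadratic programming, undecidability.

## 1 Introduction

Consider the problem

$$\min_{x\in M} f(x), \tag{1.1}$$

where $M$ is an open convex set, typically the interior of a feasible region, and $f$ is smooth but not convex. Given a Riemannian metric on $M$ with distance $d$, one may apply the proximal iteration

$$x^k\in\arg\min\{f(x)+(\lambda_k/2)d^2(x,x^{k-1}):x\in M\}. \tag{1.2}$$

Suppose that the metric makes $M$ a Hadamard manifold. Ferreira and Oliveira, [9], showed that $f(x^k)$ tends to the infimum when $f$ is geodesically convex and $\sum 1/\lambda_k=+\infty$. Papa Quiroz and Oliveira, [16], studied the quasiconvex locally Lipschitz case. Their motivation is a strategy for nonconvex problems: regard the positive orthant, the hypercube or the cone of positive definite matrices as a manifold, and look for a metric of nonpositive curvature in which the objective is quasiconvex. Nonconvex quadratic problems are among the classes they single out.

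This strategy, developed by Udriste, [19], Rapcsák, [17], and da Cruz Neto et al., [8], depends on a prior question: *given $f$, can one tell whether such a metric exists?*

For the Euclidean metric, recognition is well understood. Martos, [11], characterized the quadratic forms that are quasiconvex on the orthant. Convexity and quasiconvexity of polynomials are decidable by quantifier elimination, and Ahmadi et al., [1], proved that both are NP-hard for quartics.

Less is known when the metric is free. Vishnoi, [20], observed that a local minimum which is not global is an obstruction, and pointed out the difficulty of excluding all metrics. Wang and Ye, [22], obtained criteria showing that transformable functions are sparse. In the other direction, Boumal, Criscitiello and Rebjock, [4], proved that a smooth function satisfying a global Polyak–Łojasiewicz inequality on a complete contractible manifold is convex for some complete metric. To our knowledge, the decidability of the question has not been settled.

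In this paper we show that it is undecidable, already for quadratic forms on the orthant. Given a graph $\Gamma$ on $n\ge6$ vertices which is not complete, put

$$q_\Gamma(x)=\sum_{i,j}b_{ij}x_ix_j,\qquad b_{ij}=\begin{cases}-1&\text{if } i=j \text{ or } ij \text{ is an edge},\\ n&\text{otherwise.}\end{cases} \tag{1.3}$$

If the clique complex of $\Gamma$ is contractible, then $q_\Gamma$ is a *linear* function for some complete flat metric on $\mathbb R^n_{++}$. Otherwise it is quasiconvex for no complete metric at all (Theorem 4.1). We also prove the following.

i) The existence of a Hadamard metric making a rational quadratic function quasiconvex is undecidable on the hypercube and on the cone of positive definite matrices (Theorem 4.3).

ii) Even when a suitable Hadamard metric for (1.3) exists, the Lipschitz constant of its geodesics cannot be bounded by a computable function of $n$ (Theorem 4.4).

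iii) Without constraints, the question is undecidable for polynomials in 14 variables, and for sums of squares of quadratics in arbitrarily many variables. This holds even if every critical point is known to be a global minimizer (Theorems 5.1 and 5.2).

iv) After slack variables are added, a smooth function can be made convex exactly when its nonempty strict sublevel sets are contractible. A flat metric then suffices (Theorem 3.1).

Degree two is optimal in the constrained results. Degree four is optimal among polynomials bounded below on $\mathbb R^n$, since those of lower degree are convex.

We rely on classical theorems of Stallings, of Palmeira and Meigniez, and of Novikov. The form (1.3) is a shift of the form of Motzkin and Straus, [13]. The topology of contractible open manifolds is also used to study hidden convexity in [4]. The idea of deducing noncomputable geometric bounds from Novikov's theorem is due to Nabutovsky, [14].

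Section 2 collects the topological tools, and Section 3 relates sublevel sets to metrics. Section 4 treats quadratic functions, and Section 5 treats unconstrained polynomials. We close in Section 6 with the limitations of the results.

## 2 Some Basic Facts on Riemannian Manifolds and Differential Topology

Smooth means $C^\infty$, and metrics and diffeomorphisms are smooth. Throughout, $M$ is a manifold diffeomorphic to a Euclidean space.

A function $f:M\to\mathbb R$ is *convex* (respectively, *quasiconvex*) for a Riemannian metric if $f\circ\gamma$ is convex (respectively, quasiconvex) for every geodesic $\gamma$, minimizing or not. A sublevel set of a quasiconvex function therefore contains every geodesic segment whose endpoints it contains.

**Definition 2.1** *A function $f:M\to\mathbb R$ is* convexifiable *(respectively,* quasiconvexifiable*) if $f\circ\phi$ is convex (respectively, quasiconvex) for some diffeomorphism $\phi:\mathbb R^n\to M$. It is* obstructed *if it is quasiconvex for no complete Riemannian metric on $M$.*

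**Remark 2.1** *A convexifiable function is convex for a flat Hadamard metric, the image of the Euclidean metric under $\phi$. Hence, for a function known to be either convexifiable or obstructed, it makes no difference whether we ask for convexity or quasiconvexity. Nor does it matter whether we ask for a complete flat metric, a Hadamard metric, or any complete metric.*

**Theorem 2.1** *If $W$ is a contractible smooth manifold without boundary, of dimension $p\ge4$, then $W\times\mathbb R$ is diffeomorphic to $\mathbb R^{p+1}$.*

**Proof.** See Stallings, [18], Section 5. ∎

**Theorem 2.2** *Let $f:M\to I$ be a smooth submersion onto an open interval, all of whose fibers are diffeomorphic to $\mathbb R^p$. Then there is a diffeomorphism $\phi:I\times\mathbb R^p\to M$ with $f(\phi(t,v))=t$.*

**Proof.** By Meigniez, [12], Corollary 31, which extends work of Palmeira, [15], the map $f$ is a locally trivial bundle. A bundle over an interval is trivial. ∎

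**Theorem 2.3** *No algorithm decides whether a finite simplicial complex of dimension at most four is contractible.*

**Proof.** Novikov constructed a computable sequence of connected closed triangulated 5-manifolds, each either a sphere or not simply connected, such that no algorithm tells which. See [21], Section 10, and [7]. Remove an open 5-simplex. The result is contractible in the first case and not simply connected in the second. Now collapse the other 5-simplices along a spanning tree of the dual graph. ∎

**Lemma 2.1** *Let $B$ be a manifold and let $E\subset B\times\mathbb R^k$ be an open set whose fibers over $B$ are convex. The projection of $E$ onto its image is a homotopy equivalence.*

**Proof.** A partition of unity combines locally constant sections into a continuous section over the image. Contract each fiber linearly to this section. ∎

We also use that the inclusion of the interior of a topological manifold with boundary is a homotopy equivalence. From real algebraic geometry we use that first-order sentences over the reals are decidable, and that compact semialgebraic sets with rational data can be triangulated effectively, see [3].

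## 3 Sublevel Sets and Convexifying Metrics

On a Hadamard manifold, a nonempty convex set contracts along geodesics. The next statement covers all complete metrics. It is a version of a known property of totally convex sets, see [2, 6], and we include a proof by Birkhoff's curve shortening.

**Proposition 3.1** *Let $f:M\to\mathbb R$ be continuous and quasiconvex for a complete metric. Then every nonempty set $\{f<c\}$ is contractible. So is the set of minimizers, if it is a nonempty smooth submanifold without boundary.*

**Proof.** Let $C$ be the set in question. As $M$ is contractible and $C$ is a manifold, it suffices to deform every smooth map

$$(D^{k-1}\times[0,1],\ \partial(D^{k-1}\times[0,1]))\to(M,C),\qquad k\ge1,$$

into $C$ through maps of pairs. Regard this map as a compact family of paths with endpoints in $C$, of length at most $L$. By completeness, the set $B$ of points within distance $L$ of their endpoints is compact. Let $\iota>0$ be a lower bound for the injectivity radius on $B$.

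Deform the paths to broken geodesics with vertices $x_0,\dots,x_m$, where $m$ is common to the family and each segment is shorter than $\iota/4$. Let $T$ replace each interior vertex of odd index by the midpoint of its neighbors, and then do the same for even indices. The map $T$ is continuous and increases neither the total length nor the longest segment, so all iterates stay in $B$. Sliding each vertex along a geodesic gives a homotopy from a path to its image under $T$. These deformations fix endpoints, and paths contained in $C$ remain in $C$.

The energy $\sum d^2(x_i,x_{i+1})$ decreases strictly under $T$ unless the vertices are equally spaced along a geodesic. Hence every cluster point of an orbit of $T$ is a geodesic with endpoints in $C$, and so lies in $C$.

Let $U=\{f<c\}$ be any strict sublevel set containing $C$. The parameters whose $j$-th iterate has all its vertices in $U$ form an open set. These sets increase with $j$ and cover $D^{k-1}$. By compactness, some iterate of the whole family lies in $U\cap B$.

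If $C$ is a strict sublevel set, take $U=C$. If $C$ is the set of minimizers, choose $c>\min f$ so small that $U\cap B$ lies in a tubular neighborhood of $C$, and then retract onto $C$. ∎

For strict sublevel sets, the condition becomes sufficient after a standard reformulation of (1.1). Define

$$\hat f(x,z)=f(x)+z_1+\dots+z_k,\qquad (x,z)\in M\times\mathbb R^k_{++}.$$

The functions $f$ and $\hat f$ have the same infimum, and a minimizing sequence of $\hat f$ projects to one of $f$.

**Theorem 3.1** *Let $f:M\to\mathbb R$ be smooth, with $\dim M=n$, and let $k\ge2$ and $n+k\ge6$. The following are equivalent.*

**a.** *Every nonempty set $\{f<c\}$ is contractible.*

**b.** *$\hat f$ is convexifiable.*

**c.** *$\hat f$ is quasiconvex for some complete metric.*

**Proof.** Clearly **b** implies **c**. By Lemma 2.1, $\{\hat f<c\}$ is homotopy equivalent to $\{f<c\}$, so Proposition 3.1 shows that **c** implies **a**.

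Assume **a**. The function $\hat f$ is a submersion onto $(\inf f,+\infty)$. The map $(x,z)\mapsto(x,z/\sum z_i)$ identifies its fiber over $c$ with the product of $\{f<c\}$ and an open $(k-1)$-simplex. By Theorem 2.1, this fiber is diffeomorphic to $\mathbb R^{n+k-1}$. Theorem 2.2 now gives global coordinates $u\in\mathbb R^{n+k}$ in which $\hat f=\inf f+e^{u_1}$, or $\hat f=u_1$ if $\inf f=-\infty$. ∎

**Remark 3.1** *Under **a**, there is thus a flat metric for which (1.2), applied to $\hat f$ with $\sum1/\lambda_k=+\infty$, produces a minimizing sequence of $f$. This holds even if $f$ has critical points that are not minimizers.*

## 4 Quadratic Functions

In this section $\Gamma$ is a graph on $\{1,\dots,n\}$, $n\ge6$, which is not complete. Let $A$ be the adjacency matrix of its complement, and set

$$Q(x)=x^TAx,\qquad \sigma(x)=\sum_i x_i,\qquad \Delta=\{x\ge0:\sigma(x)=1\}.$$

Then $q_\Gamma=(n+1)Q-\sigma^2$. The set

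$$K=\{x\in\Delta:Q(x)=0\}$$

is the clique complex of $\Gamma$, that is, the union of the faces of $\Delta$ whose vertices are pairwise adjacent. On the relative interior $\Delta^\circ$ we have $Q>0$.

Put $\delta=1/(2n)$ and $\mathbf 1=(1,\dots,1)$. For $0\le\tau\le\delta$ define

$$r_\tau:\Delta\to\Delta,\qquad r_\tau(x)=\frac{(x-\tau\mathbf 1)_+}{\sigma((x-\tau\mathbf 1)_+)}. \tag{4.1}$$

The denominator is at least $1-n\tau\ge1/2$. The map $r_0$ is the identity, and every $r_\tau$ maps $K$ into $K$.

**Lemma 4.1** *Let $\Sigma=\{x\in\Delta^\circ:Q(x)=1/(n+1)\}$ and $N_\epsilon=\{x\in\Delta:Q(x)<\epsilon\}$.*

**a.** *$\Sigma$ is a smooth manifold of dimension $n-2$. There is a diffeomorphism from $N_{1/n}\cap\Delta^\circ$ to $\Sigma\times(0,1/n)$ whose second component is $Q$.*

**b.** *For $0<\epsilon\le1/n$, the inclusion $K\subset N_\epsilon$ is a homotopy equivalence, and $\Sigma$ is homotopy equivalent to $K$.*

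**Proof.**

**a.** The vector field $X_i(x)=x_i((Ax)_i-Q(x))$ is tangent to every face of $\Delta$, and on $\Delta$

$$dQ(X)=2\sum_i x_i\big((Ax)_i-Q(x)\big)^2. \tag{4.2}$$

Suppose that (4.2) vanishes and $Q(x)>0$. Choose $j$ with $x_j\ge1/n$. Since $(Ax)_j=Q(x)>0$, there is $i$ with $A_{ij}=1$ and $x_i>0$. Therefore

$$Q(x)=(Ax)_i\ge x_j\ge1/n.$$

Thus $dQ(X)>0$ wherever $0<Q<1/n$. The flow of $X/dQ(X)$ increases $Q$ at unit speed and preserves $\Delta^\circ$. Because $\Delta$ is compact, it is defined as long as $0<Q<1/n$. This gives the diffeomorphism.

**b.** The set $N_\epsilon$ is a manifold with boundary whose interior is $\Sigma\times(0,\epsilon)$. Hence it is homotopy equivalent to $\Sigma$, and all the inclusions between these sets are homotopy equivalences.

Take $\epsilon=2\delta^2$, so that $4\epsilon\le1/n$. If $x\in N_\epsilon$, the indices with $x_i>\delta$ are pairwise adjacent. So $r_\delta$ maps $N_\epsilon$ into $K$. Its restriction to $K$ is homotopic to the identity.

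Also $r_\tau(x)\le2x$ coordinatewise, so $Q(r_\tau(x))\le4Q(x)$. Hence $r_\delta$, viewed as a map into $N_{4\epsilon}$, is homotopic to the inclusion of $N_\epsilon$. Thus $r_\delta:N_\epsilon\to K$ has both a right and a left homotopy inverse, and the claim follows. ∎

**Theorem 4.1** *Let $q$ be $q_\Gamma$, or any quadratic form sufficiently close to it, regarded as a function on $\mathbb R^n_{++}$.*

**a.** *If $K$ is contractible, there is a diffeomorphism $\phi:\mathbb R^n\to\mathbb R^n_{++}$ with $q(\phi(u))=u_1$.*

**b.** *If $K$ is not contractible, $q$ is obstructed.*

**Proof.** Fix $0<b_1<1/(n+1)<b_2<1/n$. By compactness and (4.2), every $q$ close to $q_\Gamma$ has the following properties on $\Delta$: it is negative where $Q\le b_1$, it is positive where $Q\ge b_2$, and $dq(X)>0$ in between. In the coordinates of Lemma 4.1, the zero set of $q$ in $\Delta^\circ$ is therefore the graph of a smooth function $\Sigma\to(b_1,b_2)$.

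Reparametrizing the intervals on the two sides of this graph gives diffeomorphisms

$$\Delta^\circ\cap\{q<0\}\cong\Sigma\times\mathbb R,\qquad \Delta^\circ\cap\{q=0\}\cong\Sigma,\qquad \Delta^\circ\cap\{q>0\}\cong\Delta^\circ.$$

For the last one, stretch each interval down to $0$ while fixing $[b_2,1/n)$, and extend by the identity.

By homogeneity, the fiber of $q:\mathbb R^n_{++}\to\mathbb R$ over $c$ is diffeomorphic to $\Sigma\times\mathbb R$ if $c\le0$, and to $\Delta^\circ$ if $c>0$. Moreover, $q$ is a submersion. Its radial derivative is nonzero where $q\ne0$, and $dq(X)>0$ on its zero set in $\Delta^\circ$.

If $K$ is contractible, so is $\Sigma$. Every fiber is then diffeomorphic to $\mathbb R^{n-1}$ by Theorem 2.1, and Theorem 2.2 gives **a**.

In all cases $\{q<0\}\cong\Sigma\times\mathbb R^2$ is homotopy equivalent to $K$, so Proposition 3.1 gives **b**. ∎

A bounded nonconstant function is never convex for a complete metric, so on the hypercube the question concerns quasiconvexity. Let $E$ be the set of nonadjacent pairs $i<j$, and define

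$$p_\Gamma=2n\sum_{ij\in E}\big(y_{ij}x_i+(1-y_{ij})x_j\big)+\sigma(x)^2+(2y_0-1)\sigma(x). \tag{4.3}$$

We regard $p_\Gamma$ as a function of the variables $x_i,y_{ij},y_0\in(0,1)$ and of one more variable $w\in(0,1)$, which does not appear in it.

**Theorem 4.2** *If $K$ is contractible, $p_\Gamma$ is quasiconvexifiable. Otherwise it is obstructed.*

**Proof.** Since $\partial p_\Gamma/\partial y_0=2\sigma>0$, the function is a submersion. Let $\mu(x)=\sum_{ij\in E}\min(x_i,x_j)$. For fixed $x$, the range of $p_\Gamma$ is the open interval with endpoints

$$m_-(x)=2n\mu(x)+\sigma^2-\sigma,\qquad m_+(x)=2n\sum_{ij\in E}\max(x_i,x_j)+\sigma^2+\sigma.$$

Let $c$ belong to the range of $p_\Gamma$, so that $c>-1/4$. Solving for $y_0$ and applying Lemma 2.1, we find that the fiber over $c$ is homotopy equivalent to

$$L_c=\{x\in(0,1)^n:m_-(x)<c<m_+(x)\}.$$

Write $x=\sigma\xi$ with $\xi\in\Delta^\circ$.

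Suppose first that $c\le0$. The condition $c<m_+$ is automatic, and $m_-<c$ forces $\sigma<1$. The inequality $\sigma^2-(1-2n\mu(\xi))\sigma<c$ has a nonempty interval of positive solutions exactly when

$$\mu(\xi)<\eta:=\frac{1-2\sqrt{-c}}{2n}.$$

So $L_c$ is homotopy equivalent to $\{\xi\in\Delta:\mu(\xi)<\eta\}$, where $0<\eta\le\delta$. On this set, (4.1) does not increase any term of $\mu$, because $(v-\tau)_+/(1-n\tau)\le v$ for $0\le v\le1/n$. Also $r_\delta$ maps the set into $K$. Hence $L_c$ is homotopy equivalent to $K$.

Suppose now that $c>0$. Along each ray, $\{m_-<c\}$ is an initial interval, $m_+$ increases from zero, and $m_-<m_+$. Thus $L_c$ and $\{x\in(0,1)^n:m_+(x)>c\}$ meet the same rays, each in an interval. By Lemma 2.1 they are homotopy equivalent. Since $m_+$ increases in every coordinate, each compact subset of the second set contracts linearly, inside that set, to a point close to $\mathbf 1$. So $L_c$ is contractible.

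If $K$ is contractible, every fiber is contractible and has the factor $w\in(0,1)$. By Theorems 2.1 and 2.2, $p_\Gamma$ is an increasing function of one global coordinate. Otherwise $\{p_\Gamma<0\}$, which is homotopy equivalent to $L_0$ by Lemma 2.1, is not contractible. Proposition 3.1 completes the proof. ∎

**Theorem 4.3** *When the number of variables is part of the input, no algorithm decides whether there is a Hadamard metric which makes*

**a.** *a given integer quadratic form convex on the positive orthant;*

**b.** *a given integer quadratic form convex on the cone of positive definite matrices;*

**c.** *a given integer quadratic polynomial quasiconvex on the open hypercube.*

*In **a** and **b** one may replace "convex" by "quasiconvex". In all three, one may replace "Hadamard" by "complete" or by "complete and flat".*

**Proof.** The barycentric subdivision of a finite complex is the clique complex of its 1-skeleton. If the complex has positive dimension, after enough subdivisions this graph has at least six vertices and is not complete. So **a** and **c** follow from Theorems 2.3, 4.1 and 4.2.

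For **b**, send a positive definite matrix $Y$ to its diagonal and its correlation matrix. This is a diffeomorphism onto the product of $\mathbb R^n_{++}$ and an open convex set. Hence $q_\Gamma(\operatorname{diag}Y)$ is convexifiable if $K$ is contractible. Otherwise its negative set is not contractible, and it is obstructed. ∎

We now show that the metric may be unusable even when it exists. For a Hadamard metric $g$ on $\mathbb R^n_{++}$, let $\gamma_{xy}:[0,1]\to\mathbb R^n_{++}$ be the geodesic from $x$ to $y$. Let $\Lambda(g)$ be the Euclidean Lipschitz constant of

$$(x,y,t)\mapsto\gamma_{xy}(t),\qquad x,y\in[1/(8n^2),1]^n,\quad t\in[0,1].$$

This map is smooth, so $\Lambda(g)$ is finite.

**Theorem 4.4** *For every computable function $\beta:\mathbb N\to\mathbb N$ there is a graph $\Gamma$, on some number $n$ of vertices, such that $q_\Gamma$ is convexifiable, but $\Lambda(g)>\beta(n)$ for every Hadamard metric $g$ for which $q_\Gamma$ is quasiconvex.*

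**Proof.** Suppose that the statement fails for $\beta$. We may assume $\beta\ge1$. We will decide whether $K$ is contractible, contradicting Theorem 2.3.

By Lemma 4.1, the inclusion of $K$ in $W=\{x\ge0:q_\Gamma(x)<0\}$ is a homotopy equivalence. For $x\in K$ and $0\le\eta\le1/(8n^2)$ we have

$$Q\big((1-n\eta)x+\eta\mathbf 1\big)\le2n\eta+n^2\eta^2\le\frac3{8n},$$

so $q_\Gamma\le-1/2$ at these points. Let $j:K\to W$ be this affine map for $\eta=1/(8n^2)$. It is a homotopy equivalence, so it is null-homotopic exactly when $K$ is contractible.

Write $b=\beta(n)$, and compute a rational triangulation of $K\times[0,1]$ with mesh less than $1/(4n^2b(b+1))$. Consider the assertion that there is a null-homotopy of $j$ in $W$ which is affine on each simplex. This is a first-order sentence in the images of the vertices, so it is decidable. If it holds, $K$ is contractible.

Conversely, let $K$ be contractible. By Theorem 4.1 and our supposition, $q_\Gamma$ is quasiconvex for a Hadamard metric with $\Lambda(g)\le b$. Fix $x_0\in K$ and put

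$$H(x,t)=\gamma_{j(x)j(x_0)}(t).$$

Then $H$ is $b$-Lipschitz, $|H|\le b+1$ and $q_\Gamma\circ H\le-1/2$. On the ball of radius $b+1$, the form $q_\Gamma$ is $2n^2(b+1)$-Lipschitz. By the choice of mesh, the piecewise affine interpolation of $H$ takes values in $W$. It is a null-homotopy of $j$, so the assertion holds. ∎

## 5 Unconstrained Polynomials

The preceding examples store the complex in the boundary of the feasible set. We now store it in the set of minimizers of a polynomial on all of Euclidean space. In this section $K$ is a nonempty finite complex of dimension at most four.

**Lemma 5.1** *From $K$ one can compute $h\in\mathbb Q[x_1,\dots,x_9]$ such that $G=\{h>0\}$ is homotopy equivalent to $K$, and $C=\{x:h(x)>|x|^2\}$ is nonempty and convex.*

**Proof.** Embed $K$ linearly in $\mathbb R^9$ with a vertex at the origin. Let $N$ be a smooth compact regular neighborhood of it, see [10]. Choose a smooth function $h_0$ with $N=\{h_0\ge0\}$, having $0$ as a regular value, and equal to $-1$ outside a ball $B_{R/2}$, with $R$ rational.

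Approximate $h_0$ in $C^1$ on $B_{2R}$ by a rational polynomial, and subtract $(|x|^2/R^2)^k$ with $k$ large. The result $h_1$ is negative outside $B_{R/2}$ and $C^1$-close to $h_0$ inside. So $0$ is a regular value of $h_1$, the set $\{h_1\ge0\}$ is diffeomorphic to $N$, and $h_1(0)>0$. For a small rational $\epsilon>0$, the function $\epsilon h_1-|x|^2$ is concave on $B_{R/2}$. Thus $h=\epsilon h_1$ has the required properties.

To find such a polynomial, enumerate the rational $h$ for which $0$ is a regular value, $\{h\ge0\}$ is compact, and $C$ is nonempty and convex. These conditions are decidable. Triangulate each set $\{h\ge0\}$, and search in parallel for a homotopy equivalence with $K$, given by simplicial maps and homotopies on subdivisions. By simplicial approximation, the search ends. ∎

With $\xi=(x,\lambda,t,s)\in\mathbb R^{12}$ and $y\in\mathbb R$, define

$$a=h(x)-|x|^2(1-t\lambda)^2,\qquad P(\xi)=s^2a-1,\qquad f(\xi,y)=t+yP(\xi). \tag{5.1}$$

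As with Broughton's polynomial, [5], the fibers of $f$ can change although it has no critical points.

**Proposition 5.1** *The polynomial $f:\mathbb R^{13}\to\mathbb R$ is a surjective submersion. If $K$ is contractible, all its fibers are contractible. Otherwise $f^{-1}(0)$ is not contractible.*

**Proof.** Where $P=0$ we have $\partial_sP=2sa\ne0$, so $dP$ and $dt$ are independent, and $df=dt+y\,dP\ne0$. Where $P\ne0$ we have $\partial_yf\ne0$. Thus $f$ is a submersion, and setting $y=0$ shows that it is surjective.

Fix $c$ and put

$$Z=f^{-1}(c),\qquad U^\pm=\{\xi:\pm P\ge0\},\qquad V=\{\xi:P=0,\ t=c\}.$$

The same independence shows that $0$ is a regular value of $P$ on $Z$. Hence $Z^\pm=Z\cap\{\pm P\ge0\}$ are manifolds with common boundary $V\times\mathbb R$.

Forgetting $y$ maps the interior of $Z^\pm$ diffeomorphically onto the interior of $U^\pm$. So it induces compatible homotopy equivalences $Z^\pm\to U^\pm$ and $V\times\mathbb R\to V$. Therefore $Z$ is homotopy equivalent to the double mapping cylinder of

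$$U^+\leftarrow V\rightarrow U^-.$$

Let $O=\{(x,\lambda,t):a>0\}$ and $O_c=O\cap\{t=c\}$. Shrinking $s$ to zero shows that $U^-$ is contractible. The coordinate $|s|\sqrt a$ identifies $U^+$ with two copies of $O\times[1,+\infty)$, and $V$ with two copies of $O_c\times\{1\}$. It follows that $Z$ is homotopy equivalent to two copies of the mapping cone of $O_c\subset O$, joined at their cone points.

For fixed $(x,t)$, the inequality $a>0$ defines a convex set of values of $\lambda$. For $t\neq0$ it is nonempty exactly when $x\in G$, and for $t=0$ exactly when $x\in C$. By Lemma 2.1,

$$O_c\simeq G\ \ (c\ne0),\qquad O_0\simeq C,\qquad O\simeq O':=\big(G\times(\mathbb R\setminus\{0\})\big)\cup(C\times\mathbb R).$$

Suppose that $G$ is contractible. Then $O'$ is a chain of three contractible open sets with contractible consecutive intersections, so it is contractible. All the mapping cones, and hence all the fibers, are contractible.

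Suppose that $G$ is not contractible. Then neither is $O'$, which retracts onto $G\times\{1\}$. Since $O_0$ is contractible, the mapping cone for $c=0$ is homotopy equivalent to $O'$. Thus $f^{-1}(0)$ is not contractible. ∎

**Theorem 5.1** *From $K$ one can compute a rational polynomial $F\ge0$ on $\mathbb R^{14}$, with minimum zero and no critical points other than its minimizers, such that:*

**a.** *if $K$ is contractible, $F(\phi(u))=u_1^2$ for a diffeomorphism $\phi$ of $\mathbb R^{14}$;*

**b.** *otherwise $F$ is obstructed.*

*In particular, all the properties of Remark 2.1 are undecidable for such polynomials.*

**Proof.** Regard $f$ as a function on $\mathbb R^{13}\times\mathbb R$ and put $F=f^2$. Part **a** follows from Proposition 5.1 and Theorems 2.1 and 2.2. In **b**, the set of minimizers is a smooth submanifold which is not contractible, so Proposition 3.1 applies. The last assertion follows from Theorem 2.3. ∎

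It remains to lower the degree. Introducing variables for products and penalizing their defining equations may create new critical points. We avoid this by multiplying only by complex numbers of modulus one, which lets us eliminate the auxiliary variables exactly.

**Lemma 5.2** *Let $f(\xi,y)=t+yP(\xi)$, where $P$ is a rational polynomial and $t$ is one of the coordinates of $\xi$. One can compute a sum $\tilde F$ of squares of rational polynomials of degree at most two, in more variables, which a diffeomorphism transforms into*

$$(\xi,y,v)\mapsto f(\xi,y)^2/D+|v|^2$$

*for a constant $D>0$.*

**Proof.** Take $d\ge\deg P$ and put $p=P/\prod_k(1+\xi_k^2)^d$. The function $\tilde f=t+yp$ differs from $f$ by a diffeomorphism which rescales $y$.

For real $\zeta$ let $\omega(\zeta)=(1+\mathrm i\zeta)/(1-\mathrm i\zeta)$. Then $|\omega|=1$, $\overline{\omega(\zeta)}=\omega(-\zeta)$, and

$$\frac1{1+\zeta^2}=\frac{1+\operatorname{Re}\omega(\zeta)}2,\qquad\frac\zeta{1+\zeta^2}=\frac{\operatorname{Im}\omega(\zeta)}2.$$

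Hence we can compute a finite expansion

$$p(\xi)=\sum_\alpha\operatorname{Re}\Big(c_\alpha\prod_{j=1}^{l_\alpha}\omega(\zeta_{\alpha j})\Big),\qquad c_\alpha\in\mathbb Q[\mathrm i],$$

in which each $\zeta_{\alpha j}$ is one of the functions $\pm\xi_k$. Empty products are allowed.

Introduce complex variables $u_{\alpha j},u'_{\alpha j}$ for $1\le j\le l_\alpha$, and set $u_{\alpha0}=y$. Define the residuals

$$\rho_{\alpha j}=(1-\mathrm i\zeta_{\alpha j})u_{\alpha j}-(1+\mathrm i\zeta_{\alpha j})u_{\alpha,j-1},\qquad \rho'_{\alpha j}=(1-\mathrm i\zeta_{\alpha j})u'_{\alpha j},$$

$$R=t+\sum_\alpha\operatorname{Re}\Big(c_\alpha\Big(u_{\alpha l_\alpha}+\sum_j\zeta_{\alpha j}u'_{\alpha j}\Big)\Big).$$

Let $\rho$ be the real vector formed by all the $\rho_{\alpha j}$ and $\rho'_{\alpha j}$, and put $\tilde F=R^2+|\rho|^2$. All residuals have degree at most two.

For fixed $(\xi,y)$, the map $(u,u')\mapsto\rho$ is affine and invertible, with

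$$u_{\alpha j}=\omega(\zeta_{\alpha j})u_{\alpha,j-1}+\frac{\rho_{\alpha j}}{1-\mathrm i\zeta_{\alpha j}}.$$

So $(\xi,y,\rho)$ are global smooth coordinates, in which $R=\tilde f+\langle e(\xi),\rho\rangle$ for a smooth vector $e(\xi)$. Since $|\omega|=1$,

$$|e(\xi)|^2=\sum_{\alpha,j}|c_\alpha|^2\Big(\frac1{1+\zeta_{\alpha j}^2}+\frac{\zeta_{\alpha j}^2}{1+\zeta_{\alpha j}^2}\Big)=\sum_\alpha l_\alpha|c_\alpha|^2.$$

Thus $D=1+|e|^2$ is constant. Completing the square gives

$$\tilde F=\tilde f^2/D+|v|^2,\qquad v=(I+ee^T)^{1/2}\big(\rho+\tilde fe/D\big),$$

and $(\xi,y,v)$ are again global smooth coordinates. ∎

**Theorem 5.2** *From $K$ one can compute a sum $F$ of squares of rational polynomials of degree at most two, on some $\mathbb R^N$, with minimum zero and no critical points other than its minimizers, such that:*

**a.** *if $K$ is contractible, $F(\phi(u))=u_1^2+\dots+u_k^2$ for some $k$ and some diffeomorphism $\phi$ of $\mathbb R^N$;*

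**b.** *otherwise $F$ is obstructed.*

*In particular, all the properties of Remark 2.1 are undecidable for such quartics.*

**Proof.** Apply Lemma 5.2 to (5.1), and add one variable on which the result does not depend. Up to a diffeomorphism we obtain $f^2/D+|v|^2$, with $f$ regarded as a submersion on $\mathbb R^{14}$. Its only critical points are its zeros. If $K$ is contractible, $f$ is a global coordinate, as in the proof of Theorem 5.1, and **a** follows. Otherwise the minimizers form a smooth submanifold which is not contractible. Apply Proposition 3.1 and Theorem 2.3. ∎

## 6 Conclusion

Choosing a Hadamard metric which makes the objective convex or quasiconvex cannot be automated, even for quadratic forms on the positive orthant. By Theorem 4.1, the answer for each of the forms (1.3) is unchanged by sufficiently small perturbations of the coefficients. After slack variables are added, the only obstruction is the topology of the sublevel sets, and neither curvature nor the passage from convexity to quasiconvexity enlarges the class of transformable problems.

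All our examples have noncompact sublevel sets, and the undecidability results make no assertion about coercive objectives. The quadratic and quartic examples use unboundedly many variables, while the examples in 14 variables have unbounded degree. We have not determined the smallest number of variables for which the problem is undecidable.
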